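\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Join-Idle-Queue with Finite Memory in Many-Server Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under Join-Idle-Queue with finite memory, a server sends one message when it becomes idle, the dispatcher stores at most $A$ server ids, and jobs that find the memory empty are routed at random. For Poisson arrivals at load $\lambda$ and exponential job sizes with mean one, the cavity method predicts a mean response time of $(1-\lambda)^{-1/(A+1)}$. We ask how close to one the load of a system with $N$ servers can be before this prediction fails, and what replaces it.

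For every fixed $A\ge1$ and $\lambda=1-\beta N^{-\alpha}$ with $\alpha,\beta>0$, we determine the limit law and the asymptotic mean of the stationary response time. The prediction is asymptotically exact if and only if $\alpha<1+1/A$, a range that includes loads at which there is almost never an idle server. At $\alpha=1+1/A$ the scaled queue lengths are exponential with a common random mean, whose density is proportional to $z\exp(-\beta z-z^{-A}/A)$. For larger $\alpha$ this mean has a Gamma law, and a memory of size $A$ performs as well as an unlimited one to first order. The proofs do not assume any independence between queues.
\end{abstract}
\maketitle

\section{Introduction}

Join-Idle-Queue (JIQ) is a load balancing policy for large clusters in which servers tell the dispatcher when they become idle \cite{Lu}. A job goes to a server known to be idle if there is one, and to a random server otherwise. Hellemans and Van Houdt \cite{HVH} considered a dispatcher that can store only $A$ ids and drops the messages that find its memory full. They call this scheme Idle Server Messaging. With the cavity method of \cite{BLP}, they found that the memory acts as a reduction of the arrival rate. For JIQ with exponential job sizes of mean one, the resulting response time is exponential with mean
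\begin{equation}\label{eq:cavity}
(1-\lambda)^{-1/(A+1)}.
\end{equation}

The cavity method lets the number of servers $N$ tend to infinity at a fixed load $\lambda$. Formula \eqref{eq:cavity} cannot hold for all $N$ and $\lambda$, since even a single server of speed $N$ has mean response time $1/(N(1-\lambda))$. Our objective is to find where it stops being valid and what happens beyond that point. We do so for fixed $A$ and $\lambda=1-\beta N^{-\alpha}$, for all $\alpha,\beta>0$.

JIQ with unlimited memory is well understood for $\alpha\le1$. Waiting vanishes at a fixed load \cite{Stolyar}, and for $\alpha=1/2$ the policy has the same diffusion limit as joining the shortest queue \cite{MBLW}. For $\alpha=1$, Gupta and Walton \cite{GW} derived heuristically a Bessel-type diffusion for the average queue length. You \cite{You} recently proved this limit and its stationary Gamma law. His results cover $1/2\le\alpha\le1$ and require that a job joins an idle server whenever one exists, which fails with finite memory. Gamarnik, Tsitsiklis and Zubeldia \cite{GTZ1} analyzed a finite memory when idle servers keep repeating their message. Their heavy traffic results, like those in \cite{HVH,HVH2}, let $N\to\infty$ before $\lambda\to1$. We know of no earlier joint limit for JIQ with finite memory.

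The main insight is that two kinds of idleness compete. If the average queue length $q$ is large, a fraction of about $1/q$ of the servers hold exactly one job. The memory then contains about $1/q$ ids on average, and it overflows at rate about $Nq^{-(A+1)}$. A server whose message is dropped stays idle for about one time unit. The expected number of idle servers is therefore about
\begin{equation}\label{eq:two}
Nq^{-(A+1)}+q^{-1},
\end{equation}
and its average must equal $N(1-\lambda)$. The cavity method sees only the first term. The two terms are comparable when $\alpha=1+1/A$. Theorems \ref{thm:Z} and \ref{thm:R} give the following three regimes.
\begin{itemize}
\item If $\alpha<1+1/A$, the scaled queue lengths are asymptotically independent and \eqref{eq:cavity} is asymptotically exact.
\item If $\alpha=1+1/A$, then $q/N^{1/A}$ has a limit with density proportional to $z\exp(-\beta z-z^{-A}/A)$.
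\item If $\alpha>1+1/A$, then $q/N^{\alpha-1}$ has a Gamma limit with shape $2$ and rate $\beta$.
\end{itemize}
In each case the scaled queue lengths are, in the limit, independent and exponential given their average. Thus the reduction in \cite{HVH} to a system without memory survives, but the reduced arrival rate becomes random once $\alpha\ge1+1/A$.

As a by-product we obtain the limit for unlimited memory when $\alpha>1$. In that range a memory of size $A$ achieves the same asymptotic mean response time if and only if $A>1/(\alpha-1)$. In this sense heavier traffic requires less memory.

The separation of time scales behind \eqref{eq:two} is the one described in \cite{GW}. The difficulty here is that $q$ diverges, so an overflow depends on $A+1$ long queues being nearly empty at the same moment. We need the probability of this rare event to first order, although the queues are dependent. On a diffusive scale the queues resemble reflected Brownian motions that interact through their local time at zero \cite{Coghi,BHJ}. Baker, Hambly and Jettkant \cite{BHJ} proved that the mass-conserving mean-field version of that model approaches an exponential law, and that its mean local time is $1/2$-H\"older. We prove quantitative discrete counterparts of both facts, and combine them with a heat kernel estimate that reaches down to a single job.

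Section \ref{sec:model} describes the model and Section \ref{sec:balance} collects balance equations. Section \ref{sec:profile} studies the queue lengths and Section \ref{sec:memory} the memory. The limit theorems are proved in Section \ref{sec:heavy}. Section \ref{sec:acc} draws the consequences for the cavity method and the memory size, and Section \ref{sec:concl} concludes.

\section{Model Description}\label{sec:model}

There are $N$ first-come first-served servers. Jobs arrive as a Poisson process of rate $\lambda N$ and have independent exponential sizes with mean one. When a server becomes idle, its id is \emph{stored} if fewer than $A$ ids are in memory. Otherwise the server is \emph{hidden} until it next receives a job. If the memory is not empty, an arriving job joins a random stored server, whose id is erased. If it is empty, the job joins a server chosen uniformly among all $N$.

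Equivalently, each server has a service clock of rate $1$ and an arrival clock of rate $\lambda$, and an arrival is diverted whenever the memory is not empty.

\subsection{The cavity prediction}

This is the case $d=1$ of Idle Server Messaging in \cite{HVH}. There the memory is found to be empty with probability $\pi_0=(1-(1-\lambda)^{1/(A+1)})/\lambda$, and the response time is that of an M/M/1 queue with arrival rate $\lambda\pi_0$. This gives \eqref{eq:cavity}. We use it only for comparison.

\subsection{Scaling and notation}

Throughout, $A\ge1$ and $\alpha,\beta>0$ are fixed, $N$ is large, and
\[
\eps=1-\lambda=\beta N^{-\alpha},\qquad
a_*=\max\Big\{\frac{\alpha}{A+1},\,\alpha-1\Big\},\qquad B=N^{a_*}.
\]
Then $0<a_*<\alpha$. We also allow $A=\infty$ provided that $\alpha>1$. In that case there are no hidden servers, we read $1/A=1/(A+1)=0$, and all terms with exponent $\pm(A+1)$ are omitted. The numbers
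\begin{equation}\label{eq:c12}
c_1=N^\alpha B^{-(A+1)},\qquad c_2=N^{\alpha-1}B^{-1}
\end{equation}
are at most one. They tend to $\one\{\alpha\le1+1/A\}$ and $\one\{\alpha\ge1+1/A\}$, respectively.

Let $Q_i$ be the number of jobs at server $i$, and put $S=\sum_iQ_i$, $q=S/N$ and $Q^*=\max_iQ_i$. For $k\in\mathbb Z$ and real $\ell\ge2$ let
\[
F_k=\frac1N\sum_i\one\{Q_i\le k\},\quad
T_k=\frac1N\sum_i\min(Q_i,k^+),\quad
\varphi_\ell=\frac1N\sum_i\Big(1-\frac1\ell\Big)^{Q_i}.
\]
Let $M$ and $H$ be the numbers of stored and hidden servers, so that $NF_0=M+H$. Put $\chi=\one\{M>0\}$. A server that is not stored receives jobs at rate $\nu=\lambda(1-\chi)$. We write $\LL$ for the generator of the chain, whose total jump rate is at most $2N$. Probabilities refer to the stationary chain unless an initial state is specified.

The letter $C$ denotes constants that do not depend on $N$ or on the state, and $L=\log^2N$. A quantity is \emph{negligible} if it is $O(N^{-p})$ for every $p$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $X\prec Y$ if, for every $\gamma>0$, $X\le N^\gamma Y$ w.o.p.

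We use two standard facts. First, a property of the state that holds w.o.p.\ in stationarity holds w.o.p.\ throughout $[0,N^C]$, because the jump rate is at most $2N$. Second, let $\mathfrak m$ be a compensated jump martingale of the chain, with possible jumps at most $b$ and variance rate at most $\sigma^2$. Freedman's inequality \cite{Freedman} bounds $\P(|\mathfrak m_t-\mathfrak m_s|\ge x)$ by $2\exp(-x^2/(2\sigma^2(t-s)+2bx))$. W.o.p.\ no cell of a time grid of mesh $N^{-2}$ contains more than $L$ jumps. A union bound over this grid shows that, w.o.p.\ and uniformly in the initial state,
\begin{equation}\label{eq:mart}
|\mathfrak m_t-\mathfrak m_s|\le CL\big(\sigma\sqrt{t-s}+b\big)\qquad\text{for all }0\le s\le t\le N^C.
\end{equation}

\section{Balance equations}\label{sec:balance}

We begin by setting the mean drift of some test functions to zero, as in \cite{ES}.

\begin{proposition}\label{prop:basic}
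The chain has a unique stationary law. It is exchangeable and satisfies $\E[\lambda^{-Q_1/2}]\le2/\eps$, so that $Q^*\prec N^\alpha$. For $g$ of polynomial growth and $x>0$,
\begin{gather}
\E[(\eps-F_0)g(S)]=\lambda\,\E[g(S+1)-g(S)],\label{eq:S}\\
\E[q(\eps+\lambda\chi)]=\lambda,\label{eq:second}\\
\E[\chi]\le C/B,\qquad \P(q\le x)\le2\eps+Cx/B.\label{eq:small}
\end{gather}
In particular $\E[F_0]=\eps$.
\end{proposition}

\begin{proof}
The state in which all queues are empty and the ids $1,\dots,\min(A,N)$ are stored can be reached from every state. Let $V=N^{-1}\sum_i\lambda^{-Q_i/2}$. Diverting a job to an idle server does not increase the resulting value of $V$, so
\[
\LL V\le-(1-\sqrt\lambda)^2V+(1-\sqrt\lambda).
\]
Foster's criterion gives the first assertions. Since $S$ increases at rate $\lambda N$ and decreases at rate $N(1-F_0)$, level crossing gives $\lambda\E[g(S+1)]=\E[(1-F_0)g(S)]$, which is \eqref{eq:S}. For $m=N^{-1}\sum_iQ_i^2$ we have
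\begin{equation}\label{eq:m}
\LL m=\lambda+1-F_0-2(1-\nu)q,
\end{equation}
and \eqref{eq:second} follows.

Let $y_k=\P(Q_1=k)$. Level crossing gives $y_{k+1}\le y_k$ for $k\ge1$, and $y_1=\lambda\E[\chi]+\E[\nu F_0]$. If $q\le x$, at least half of the queues have length at most $2x$. Hence $\P(q\le x)\le2\eps+4xy_1$, and it remains to show that $y_1\le C/B$.

As $\E[\chi]\le\E[M]\le N\eps$, we have $y_1\le(N+1)\eps$. This suffices if $\alpha\ge1+1/A$. Otherwise we consider an unfavorable event in a window of length $1/N$, in the spirit of \cite{GTZ2}. Messages are dropped at mean rate $\E[\nu H]\le N\eps$, so a drop occurs in the window with probability at most $\eps$. A drop must occur if no job arrives and $A+1$ of the servers that initially hold one job complete it. If there are $j$ such servers, this has probability at least $C^{-1}((j-A)^+/N)^{A+1}$. Jensen's inequality gives $y_1\le A/N+C\eps^{1/(A+1)}$. This is at most $C/B$, because here $B=N^{\alpha/(A+1)}\le N$.
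\end{proof}

By the exponential moment, events of negligible probability contribute negligibly to all expectations below. We discard them without further mention.

A direct computation gives $\LL q=F_0-\eps$ and
\begin{equation}\label{eq:phi}
\LL(\ell\varphi_\ell)=\Big(\frac1{\ell-1}+\eps\Big)\varphi_\ell-\lambda\chi(1-\varphi_\ell)-\frac{\ell}{\ell-1}F_0 .
\end{equation}
Both $q$ and $\ell\varphi_\ell$ have jumps at most $1/N$ and variance rate at most $2/N$. By \eqref{eq:mart}, w.o.p.
\begin{equation}\label{eq:down}
q(t)\ge q(0)-\eps t-CL\sqrt{(1+t)/N}\qquad(t\le N^C).
\end{equation}
If $2\le\ell\le1/\eps$, the coefficient of $\varphi_\ell$ in the first term of \eqref{eq:phi} is at most $3/\ell$. Integrating \eqref{eq:phi}, we obtain w.o.p.
\begin{equation}\label{eq:slow}
\int_s^tF_0\le C\ell\quad\text{and}\quad|q(t)-q(s)|\le C\ell
\qquad(0\le t-s\le\ell^2,\ t\le N^C).
\end{equation}

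\section{Analysis of the queue lengths}\label{sec:profile}

We show that few queues are short when the average queue is long. The first step rules out that the jobs are concentrated on a few servers.

\begin{proposition}\label{prop:max}
If $a>0$ and $q\prec N^a$, then $Q^*\prec N^a$.
\end{proposition}

\begin{proof}
Fix $\gamma>0$, and let $\Lambda=N^{a+\gamma}$ and $t=N^2\Lambda^2$. W.o.p.\ $q\le\Lambda$ on $[0,t]$. Put $Y_i=Q_i-m/(2\Lambda)$. While $Q_i\ge1$ and $q\le\Lambda$, equation \eqref{eq:m} gives
\[
\LL Y_i=-(1-\nu)\Big(1-\frac q\Lambda\Big)-\frac{\lambda+1-F_0}{2\Lambda}\le-\frac1{4\Lambda}.
\]
In these states the jumps and the variance rate of $Y_i$ are at most $C$, since $\sum_jQ_j^2\le(N\Lambda)^2$. Apply \eqref{eq:mart} to the martingale part of $Y_i$ restricted to these states. W.o.p., whenever server $i$ is busy throughout $[s,t]$,
\[
Y_i(t)\le Y_i(s)-\frac{t-s}{8\Lambda}+CL^2\Lambda.
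\]
Let $i$ be a longest queue at time $t$, which we may assume is not empty. Take the smallest possible $s\ge0$. If $s>0$ then $Y_i(s)\le1$. If $s=0$ then $Y_i(s)\le N\Lambda\le t/(8\Lambda)$. Finally $m\le qQ^*$, so $Y_i(t)\ge Q^*(t)/2$. Hence $Q^*(t)\le CL^2\Lambda$ w.o.p.
\end{proof}

For a geometric distribution on $\{1,2,\dots\}$ with mean $c$ one has $cF_k=T_k$ for all $k$. The next result gives one side of this relation. It rests on the observation that $F$ and $T$ are transported by the same linear operator, whatever the memory does. Put
\[
\omega(D)=D^{-1}+N^{-1/2}+(\eps D)^2.
\]

\begin{proposition}\label{prop:barrier}
Let $D$ be an integer with $2\le D\le N^C$, let $t=LD^2$ and let $c\in\mathbb R$. Uniformly in $c$ and the initial state, the following holds w.o.p. If $T_D\ge c$ throughout $[0,t]$, then at time $t$
\[
cF_k\le T_k+CLD\,\omega(D)^{1/3}\qquad\text{for all }k.
\]
\end{proposition}

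\begin{proof}
We may assume that $0<c\le D$. Write $\omega=\omega(D)$ and
\[
\mathcal Dx_k=x_{k+1}-x_k-\nu(x_k-x_{k-1}).
\]
We have $\LL F_k=\mathcal DF_k$ for $k\ge1$, and $\LL F_k\le\mathcal DF_k$ for $k\le0$. For $k\ge1$,
\[
\LL T_k=\lambda-\nu(1-F_{k-1})-(F_k-F_0)=\mathcal DT_k+F_0-\eps .
\]
Also $T_k=0$ for $k\le0$, and $\mathcal DT_0\le1$. Thus $W=cF-T$ satisfies
\begin{equation}\label{eq:W}
\LL W_k\le\mathcal DW_k+\one\{k=0\}+\eps\qquad(k\in\mathbb Z).
\end{equation}

We smooth $W$ over $j=\lceil D/\sqrt N\rceil$ levels. Let
\[
\bar W_k=\frac1j\sum_{i=0}^{j-1}W_{k-i},\qquad w_k=\bar W_k^+,\qquad \Phi=\sum_{0\le k<2D}w_k^2 .
\]
A transition changes $(\bar W_k)_{0\le k<2D}$ by a vector whose absolute entries sum to at most $3D/N$ and are each at most $2/\sqrt N$. As $w_k\le D$, the jumps of $\Phi$ are at most $6D^2/N$.

While $T_D\ge c$, the sequence $w$ vanishes outside $[0,2D)$. Put $\mathcal E=\sum_{k\in\mathbb Z}(w_k-w_{k-1})^2$. Then $w_k^2\le(k+1)\mathcal E$ for $k\ge0$, so $\Phi\le4D^2\mathcal E$. Summation by parts gives
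\[
2\sum_kw_k\mathcal D\bar W_k\le2\sum_kw_k\mathcal Dw_k=-(1+\nu)\mathcal E .
\]
We combine this with \eqref{eq:W} and the inequality $((x+y)^+)^2\le(x^+)^2+2x^+y+y^2$:
\[
\LL\Phi\le-\mathcal E+2\sqrt{j\mathcal E}+2\eps(2D)^{3/2}\sqrt{\mathcal E}+\frac{12D}{\sqrt N}
\le-\frac{\Phi}{8D^2}+CD\omega .
\]
If $\mathfrak m$ is the martingale part of $\Phi$, it follows that
\[
\Phi(t)\le2D^3e^{-L/8}+CD^3\omega+\int_0^te^{-(t-s)/(8D^2)}\,d\mathfrak m_s .
\]
By integration by parts and \eqref{eq:mart}, the integral is at most $CLD^3/\sqrt N$ w.o.p. Hence $\Phi(t)\le CLD^3\omega$.

Finally, $W_{k+1}\ge W_k-1$. If $W_k=x>j$, then $\bar W_{k+i}\ge x-i$ for $i\ge j$, and so $\Phi\ge(x-j)^3/3$. Since $j\le D\omega^{1/3}$, the result follows.
\end{proof}

\begin{proposition}\label{prop:good}
Suppose that $q\prec N^a$ with $0<a\le\alpha$. Let $\gamma,\kappa>0$ satisfy $8\gamma+\kappa<a$, and put
\[
D=\lceil N^{a-6\gamma}\rceil,\qquad\eta=N^{-\kappa},\qquad r=\eta N^{a-8\gamma}.
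\]
If $LN^{2\gamma}\omega(D)^{1/3}=o(\eta)$, then w.o.p.\ $q\ge N^{a-\gamma}$ implies $\varphi_r\le2\eta$.
\end{proposition}

\begin{proof}
Run the stationary chain on $[0,LD^2]$, and suppose that $q\ge N^{a-\gamma}$ at the end. By \eqref{eq:slow} and Proposition \ref{prop:max}, w.o.p.\ we have $q\ge N^{a-\gamma}/2$ and $Q^*\le\Lambda:=N^{a+\gamma}/2$ throughout. Then $T_D\ge qD/\Lambda\ge c:=N^{a-8\gamma}$. Proposition \ref{prop:barrier} and $T_k\le k$ give $F_k\le k/c+o(\eta)$ at the end, uniformly in $k\ge0$. Therefore
\[
\varphi_r=\sum_{k\ge0}\frac1r\Big(1-\frac1r\Big)^kF_k\le\frac rc+o(\eta)\le2\eta.\qedhere
\]
\end{proof}

\section{Storing and losing idle servers}\label{sec:memory}

We now express the numbers of stored and hidden servers in terms of a smoothed density of short queues. Let $\zeta_\tau$ be the random walk on $\mathbb Z$ that starts at $0$ and steps in each direction at rate one. Put
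\[
p_\tau(x)=\P(\zeta_\tau\in\{x-1,x\})\qquad(x\ge0).
\]
Then $p_\tau(0)=p_\tau(1)$ and $\sum_{x\ge1}p_\tau(x)=1$. The standard local bounds for this walk give
\begin{equation}\label{eq:heat}
p_\tau(x)\le\frac{C}{\sqrt{1+\tau}}\,e^{-4x/\sqrt{1+\tau}},\qquad p_\tau(1)\ge\frac{1}{C\sqrt{1+\tau}} .
\end{equation}
Since $\P(\zeta_\tau=x)=e^{-2\tau}I_x(2\tau)$, the recurrence for Bessel functions gives
\begin{equation}\label{eq:grad}
p_\tau(x)-p_\tau(x+1)=\frac x\tau\,\P(\zeta_\tau=x).
\end{equation}
In particular $p_\tau$ is nonincreasing. For $r\ge2$ we define
\[
h=\frac1N\sum_ip_{r^2}(Q_i),\qquad
\langle X\rangle=\int_{r^2-L}^{r^2}e^{t-r^2}\,\E[X(t)]\,dt .
\]

\begin{proposition}\label{prop:local}
Let $\eta=N^{-\kappa}$ with $0<\kappa<1/2$, let $1/\eta\le r\le\eta/\eps$, and put $u=\eta/r$. Start the chain in a state with $\varphi_r\le2\eta$, and evaluate $h$ in that state. Then $h\le Cu$ and, uniformly in the state,
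\begin{equation}\label{eq:stored}
\langle\chi\rangle=h+O(L^C\eta u),\qquad\langle M\rangle=h+O(L^C\eta u).
\end{equation}
If $A<\infty$, then also
\begin{equation}\label{eq:hidden}
\E[H(r^2)]/N=h^{A+1}+O(L^C\eta u^{A+1}).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:heat}, $h\le C\varphi_r/r\le Cu$. As $u\ge\eps$, negligible terms can be absorbed in all the errors below.

\emph{Step 1: the memory is rarely occupied.} By \eqref{eq:phi}, $\LL\varphi_r\le3r^{-2}\varphi_r$. Gronwall's inequality and \eqref{eq:mart} show that w.o.p.\ $\varphi_r\le C\eta$ on $[0,2r^2]$. On this event $F_1\le C\eta$, and $\varphi_\ell\le C\eta$ for $2\le\ell\le r$. We integrate \eqref{eq:phi} over a time $\ell^2$, for dyadic values of $\ell$. This gives, w.o.p.,
\begin{equation}\label{eq:holder}
\int_s^t(\eps+\chi)\le C\eta\sqrt{1+t-s}\qquad(0\le s\le t\le2r^2).
\end{equation}

While $M>0$ we have $\LL M\le NF_1-\lambda N\le-N/2$. Moreover $M(0)\le C\eta N$. By \eqref{eq:mart}, w.o.p.\ the memory is empty at some time before $1$. After that time, and up to time $2r^2$, we have $M\le CL^2$, and every period with $M>0$ is shorter than
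\[
t_0=L^3/N.
\]

\emph{Step 2: several queues at the boundary.} Let $\tilde Q_i=Q_i+\one\{i\text{ is stored}\}$, and let $n$ be the number of servers with $\tilde Q_i=1$. Write $(n)_k=n(n-1)\cdots(n-k+1)$. We claim that, for fixed $k$ and $|t-r^2|\le2L$,
\begin{equation}\label{eq:fact}
\E[(n(t))_k]\ \text{ and }\ \E[(n(t)+H(t))_k]\ \text{ both equal }\ N^k\big(h^k+O(L^2\eta u^k)\big).
\end{equation}

No transition changes two of the $\tilde Q_i$. Each $\tilde Q_i$ increases at rate $\nu$, decreases at rate one from levels $\ge2$, and jumps from $1$ to $0$ at rate at most $\chi$. We compare it with the chain on $\{0,1,\dots\}$ that increases at rate one, decreases at rate one from levels $\ge2$, and never jumps from $1$ to $0$.

Let $f(0)\in\{1,2\}$, $f(1)=1$ and $f(x)=0$ for $x\ge2$. Let $f_\tau(x)$ be the expected value of $f$ at time $\tau$ for the comparison chain started at $x$. By reflection, $f_\tau(x)=p_\tau(x)$ for $x\ge1$, while
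\[
f_\tau(0)=f(0)e^{-\tau}+\int_0^\tau e^{-s}p_{\tau-s}(1)\,ds .
\]
By \eqref{eq:grad}, $\partial_\tau p_\tau(1)=-\P(\zeta_\tau=1)/\tau=O((1+\tau)^{-3/2})$. Hence
\begin{equation}\label{eq:f0}
0\le f_\tau(0)-f_\tau(1)\le C(1+\tau)^{-3/2}\le\frac{C}{1+\tau}f_\tau(1).
\end{equation}
We use \eqref{eq:grad} for $1\le x\le L\sqrt{1+\tau}$ and \eqref{eq:heat} for larger $x$. Together with \eqref{eq:f0}, this shows that for all $x\ge0$,
\begin{equation}\label{eq:fgrad}
0\le f_\tau(x)-f_\tau(x+1)\le\frac{CL}{\sqrt{1+\tau}}f_\tau(x)+Ce^{-L}.
\end{equation}

Fix $k$ distinct servers, and let $\Pi(s)$ be the product of $f_{t-s}(\tilde Q_i(s))$ over them. For independent comparison chains, $\Pi$ would be a martingale. The true rates differ from theirs by at most $\eps+\chi$. By \eqref{eq:f0} and \eqref{eq:fgrad}, the drift of $\Pi$ is therefore at most $\psi(s)\Pi(s)+Ce^{-L}$ in absolute value, where
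\[
\psi(s)=\frac{CL(\eps+\chi(s))}{\sqrt{1+t-s}} .
\]
Splitting $[0,t]$ dyadically according to $t-s$ and using \eqref{eq:holder}, we get $\int_0^t\psi\le CL^2\eta$ w.o.p. Stop the process if this bound is exceeded. Up to a negligible drift, $\Pi(s)\exp(-\int_0^s\psi)$ is then a bounded supermartingale and $\Pi(s)\exp(\int_0^s\psi)$ is a bounded submartingale. Hence, up to a negligible term,
\begin{equation}\label{eq:Pi}
\E[\Pi(t)]=(1+O(L^2\eta))\,\Pi(0).
\end{equation}

We sum \eqref{eq:Pi} over ordered $k$-tuples of distinct servers. For $|\tau-r^2|\le2L$ and $x\ge1$, the bounds \eqref{eq:heat} and \eqref{eq:fgrad} give $|\partial_\tau p_\tau(x)|\le CLr^{-2}(1-1/r)^x+Ce^{-L}$. With \eqref{eq:f0} and $1/r\le\eta$, this yields
\[
\frac1N\sum_if_t(\tilde Q_i(0))=h+O(L^2\eta u).
\]
Tuples with a repeated server would contribute at most $Cr^{-1}(Nu)^{k-1}\le C\eta(Nu)^k$ to the sum of $\Pi(0)$. So the sum of $\E[\Pi(t)]$ is $N^k(h^k+O(L^2\eta u^k))$, for both choices of $f(0)$. For $f(0)=1$ this sum is $\E[(n+H)_k]$. For $f(0)=2$ it is at least $2\E[(n+H)_k]-\E[(n)_k]$. This proves \eqref{eq:fact}.

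\emph{Step 3: two error bounds.} Let $t\in[r^2-L,r^2]$ and $1\le j\le k$. Let $U_j$ be the number of $k$-tuples of distinct servers that each hold at most two jobs and of which the first $j$ are stored. We claim that at time $t$
\begin{equation}\label{eq:U}
\E[U_j]\le Ct_0^j(Nu)^k,\qquad\E[\chi\,(n)_k]\le CL^3\eta(Nu)^k .
\end{equation}

Fix a large constant $K$. A server with at most $K$ jobs has at most one job a time unit later if its service clock rings $K$ times and its arrival clock does not ring. By \eqref{eq:fact}, the expected number of $k$-tuples whose servers hold at most $K$ jobs at time $t-t_0$ is therefore at most $C(Nu)^k$. Other tuples contribute to \eqref{eq:U} only if some service clock rings at least $K-1$ times in $[t-t_0,t]$. Their contribution is at most $N^{k+1}t_0^{K-1}$, which is small enough if $K$ is large.

Now condition on the state at time $t-t_0$. By Step 1, w.o.p.\ every server stored at time $t$ became idle after $t-t_0$. The service clocks of $j$ given servers all ring in this interval with probability at most $t_0^j$. Servers become idle at rate at most $C\eta N$ while $F_1\le C\eta$. So the probability that some server becomes idle in the interval while this bound holds is at most $C\eta Nt_0=CL^3\eta$. This proves \eqref{eq:U}.

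\emph{Step 4: stored servers.} For any bounded function $X$ of the state, integration by parts gives
\begin{equation}\label{eq:parts}
|\langle\LL X\rangle|\le3\sup_{r^2-L\le t\le r^2}\E|X(t)|.
\end{equation}
Servers become idle at rate $n-M$. Hence
\[
\LL M=n-\lambda N\chi+O(nM),\qquad\LL\,\frac{M(M+1)}2=n-\lambda NM+O(nM).
\]
By \eqref{eq:U} with $k=1$ and the bound $M\le CL^2$, we have $\E[nM]\le L^C\eta Nu$ and $\E[M^2]\le L^Cu$. Now \eqref{eq:stored} follows from \eqref{eq:fact}, \eqref{eq:parts} and $\eps\le\eta$.

\emph{Step 5: hidden servers.} Let $k=A+1$, and for $0\le j\le A$ put
\[
X_j=\one\{M=j\}(n-j)_{k-j},\qquad Y_j=\one\{M\ge j\}(n-j)_{k-j}.
\]
Storing or using an id does not change $n$. While $M>0$, the value of $n$ changes only through a completion at a server with two jobs or through a dropped message. These two kinds of transition contribute $O(U_j)$ to $\LL Y_j$. Thus, for $1\le j\le A$,
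\[
\LL Y_j=X_{j-1}-\lambda NX_j+O(U_j),\qquad Y_j\le U_j .
\]
By \eqref{eq:U} and \eqref{eq:parts}, $\lambda N\langle X_j\rangle=\langle X_{j-1}\rangle+O(t_0^j(Nu)^k)$. We iterate this relation and evaluate $X_0=(1-\chi)(n)_k$ by \eqref{eq:fact} and \eqref{eq:U}. The result is
\[
\langle X_A\rangle=\frac{\langle X_0\rangle}{(\lambda N)^A}+O(L^Cu^k)=N\big(h^k+O(L^C\eta u^k)\big).
\]

Messages are dropped at rate $X_A$, so $\LL H=X_A-\nu H$. With $J(t)=\exp(\int_{r^2-L}^t\nu-L)$ we obtain
\[
\E[J(r^2)H(r^2)]=e^{-L}\,\E[H(r^2-L)]+\int_{r^2-L}^{r^2}\E[J(t)X_A(t)]\,dt .
\]
On this interval $J\le1$, and by \eqref{eq:holder} w.o.p.\ $J(t)=e^{t-r^2}(1+O(L\eta))$. This gives \eqref{eq:hidden}.
\end{proof}

\section{Joint Limit Under Heavy Traffic}\label{sec:heavy}

\subsection{The order of the queue lengths}

\begin{proposition}\label{prop:order}
We have $Q^*\prec B$.
\end{proposition}

\begin{proof}
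Let $a$ be the infimum of the $a'\ge a_*$ with $q\prec N^{a'}$. Then $a\le\alpha$ and $q\prec N^a$. By Proposition \ref{prop:max}, it suffices to show that $a=a_*$. Suppose not, and put
\[
\gamma=\tfrac1{20}\min\{a-a_*,\tfrac12\},\qquad\eta=N^{-\gamma},\qquad r=\eta N^{a-8\gamma},\qquad b=N^{a-\gamma}.
\]
Since $\omega(\lceil N^{a-6\gamma}\rceil)\le CN^{-12\gamma}$, Proposition \ref{prop:good} applies. Thus w.o.p.\ $q\ge b$ implies $\varphi_r\le2\eta$. Proposition \ref{prop:local} applies too, with $u\le N^{-12\gamma}/B$. By \eqref{eq:c12}, from any state with $\varphi_r\le2\eta$,
\[
\frac{\langle M\rangle+\E[H(r^2)]}N\le C\Big(\frac uN+u^{A+1}\Big)\le\eta\eps .
\]
By \eqref{eq:slow}, w.o.p.\ $q$ changes by less than $b$ during $[0,r^2]$. Stationarity therefore gives, for $x\ge2b$ and up to a negligible term,
\[
\E[F_0;\,q>x]\le\eta\eps\,\P(q>x-b).
\]
Apply \eqref{eq:S} with $g(S)=\min\{1,(q-x)^+/b\}$. As $1/(Nb)\le\eta\eps$, we find, again up to a negligible term,
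\[
\eps\,\P(q>x+b)\le\E[F_0;\,q>x]+\frac{\P(q>x-b)}{Nb}\le2\eta\eps\,\P(q>x-b).
\]
Hence $\P(q>(2j+1)b)=O(\eta^j)$ for each fixed $j$. This gives $q\prec N^{a-\gamma}$, a contradiction.
\end{proof}

\subsection{The density of short queues}

For the rest of the paper we fix
\[
\kappa=\tfrac19\min\{\tfrac{a_*}2,\tfrac12,\alpha-a_*\},\qquad
\gamma=\frac{\kappa}{20(A+1)},\qquad\eta=N^{-\kappa},\qquad r=\eta BN^{-8\gamma},
\]
with $\gamma=\kappa/20$ if $A=\infty$. Then $\omega(D)\le C\eta^9$ whenever $BN^{-6\gamma}\le D\le2BN^\gamma$. So Propositions \ref{prop:good} and \ref{prop:local} apply, with $a=a_*$ and $u=N^{8\gamma}/B$. Let
\[
\GG=\{q\ge BN^{-\gamma},\ \varphi_r\le2\eta\}.
\]
W.o.p.\ either $\GG$ holds or $q<BN^{-\gamma}$. By \eqref{eq:small}, $\P(\GG)\to1$. On $\GG$ we have $Bh\le CN^{8\gamma}$, and w.o.p.\ $q\le BN^\gamma$.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] There is a set $\Omega$ of states with $\P(\Omega^c)\le\eta$ on which
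\begin{equation}\label{eq:sharp}
(q-\eta B)F_k\le T_k+\eta^2B\qquad\text{for all }k.
\end{equation}
\item[(b)] Let $G=q$, or let $G=\ell(1-\varphi_\ell)$ with $\ell=B/\theta$ and $\theta>0$ fixed. Then $\E[\chi G]=\E[hG;\GG]+o(1)$.
\item[(c)] The variable $X=qh\one_\GG$ tends to $1$ in mean, and $X\le1+o(1)$ uniformly on $\Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $D=\lceil BN^\gamma\rceil$, $t=LD^2$ and $c=q(0)-\eta^3B$. By Proposition \ref{prop:order} and \eqref{eq:down}, w.o.p.\ $T_D=q\ge c$ throughout $[0,t]$. Proposition \ref{prop:barrier} then gives $cF_k\le T_k+\eta^2B$ at time $t$. The variable $q(t)-c$ is nonnegative w.o.p., and by stationarity its mean is $\eta^3B$. By Markov's inequality it exceeds $\eta B$ with probability $O(\eta^2)$. This proves (a).

(b) In both cases $0\le G\le q$. By stationarity, $\E[\chi G]$ equals $\langle\chi G\rangle$ up to a negligible term. If the initial state is outside $\GG$, then by \eqref{eq:slow} w.o.p.\ $G\le2BN^{-\gamma}$ on $[0,r^2]$. These initial states contribute $O(BN^{-\gamma}\E[\chi])$, which is $o(1)$ by \eqref{eq:small}.

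If the initial state is in $\GG$, then \eqref{eq:phi}, \eqref{eq:slow} and \eqref{eq:holder} give $|G(t)-G(0)|\le Cr$ on $[0,r^2]$ w.o.p. Replacing $G(t)$ by $G(0)$ thus costs $O(r\E[\chi])=o(1)$. We now condition on the initial state and apply \eqref{eq:stored}. The error is $O(L^C\eta N^{9\gamma})=o(1)$.

(c) Multiply \eqref{eq:sharp} by $p_{r^2}(k)-p_{r^2}(k+1)\ge0$ and sum over $k\ge0$. As $T_k\le k$ and $\sum_{k\ge1}p_{r^2}(k)=1$, we get
\[
(q-\eta B)h\le1+C\eta^2B/r .
\]
Hence $X\le1+C\eta N^{8\gamma}$ on $\Omega$. Also $X\le CN^{9\gamma}$ w.o.p., so $\E[(X-1)^+]\to0$. On the other hand $\eps\E[q]\to0$, so \eqref{eq:second} gives $\E[\chi q]\to1$. By (b), $\E[X]\to1$. Together these imply $\E|X-1|\to0$.
\end{proof}

\subsection{The limit laws}

We can now identify the limit of the average queue length.

\begin{theorem}\label{thm:Z}
Consider the stationary system of Section \ref{sec:model} with $\lambda=1-\beta N^{-\alpha}$, where $\alpha,\beta>0$ and $A\ge1$ are fixed, and $\alpha>1$ if $A=\infty$. Let $B=N^{\max\{\alpha/(A+1),\alpha-1\}}$. Then $q/B$ converges in distribution to a random variable $Z$, and $\E[q]/B\to\E[Z]$, where:
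\begin{enumerate}
\item if $\alpha<1+1/A$, then $Z=\beta^{-1/(A+1)}$;
\item if $\alpha=1+1/A$, then $Z$ has density proportional to $z\exp(-\beta z-z^{-A}/A)$ on $(0,\infty)$;
\item if $\alpha>1+1/A$, then $Z$ has density $\beta^2ze^{-\beta z}$ on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $Z_N=q/B$. Let $g$ vanish near $0$ and have bounded first and second derivatives. We evaluate $\E[F_0g(Z_N)]$, recalling that $NF_0=M+H$.

By stationarity, we may evaluate the part with $M$ by the time average $\langle\cdot\rangle$, and the part with $H$ at time $r^2$. By \eqref{eq:slow}, replacing $g(Z_N(t))$ by $g(Z_N(0))$ costs $O((r/B)\E[F_0])=o(\eps)$. W.o.p.\ $g(Z_N(0))\ne0$ implies that the initial state is in $\GG$. Proposition \ref{prop:local} therefore gives
\[
N^\alpha\,\E[F_0g(Z_N)]=\E\big[\big(c_1(Bh)^{A+1}+c_2Bh\big)g(Z_N);\GG\big]+o(1).
\]
Indeed, by the choice of $\gamma$, the errors in \eqref{eq:stored} and \eqref{eq:hidden} contribute $O(L^C\eta N^{\kappa/2})$. For the same reason the integrand on the right is $O(N^{\kappa/2})$ w.o.p., so $\Omega^c$ contributes $o(1)$.

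On $\Omega\cap\GG$ we have $Bh=X/Z_N$, where $X\le2$ and $X\to1$ in probability. The functions $g(z)/z$ and $g(z)/z^{A+1}$ are bounded, so we may replace $Bh$ by $1/Z_N$. Substituting in \eqref{eq:S}, we obtain
\begin{equation}\label{eq:stein}
\E\Big[\Big(\beta-\frac{c_1}{Z_N^{A+1}}-\frac{c_2}{Z_N}\Big)g(Z_N)\Big]=c_2\,\E[g'(Z_N)]+o(1).
\end{equation}

Choose $g=0$ on $[0,K]$, with $0\le g'\le1$ and $g(z)\ge(z-K-1)^+$. For large fixed $K$, equation \eqref{eq:stein} gives
\[
\tfrac\beta2\,\E[(Z_N-K-1)^+]\le\P(Z_N>K)+o(1).
\]
This shows first that $\E[Z_N]$ is bounded, and then that the $Z_N$ are uniformly integrable. By \eqref{eq:small}, no subsequential limit law $\mu$ has mass at $0$.

Now take $g$ smooth with compact support in $(0,\infty)$. If $\alpha<1+1/A$, then \eqref{eq:stein} gives $(\beta-z^{-(A+1)})\mu=0$, which is case 1. Otherwise it gives, in the sense of distributions on $(0,\infty)$,
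\[
\mu'=\big(\one\{\alpha=1+1/A\}\,z^{-(A+1)}+z^{-1}-\beta\big)\mu .
\]
The only probability measures that solve this linear equation are those in cases 2 and 3.
\end{proof}

Let $R$ be the stationary response time. Let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean one, independent of $Z$.

\begin{theorem}\label{thm:R}
Under the assumptions of Theorem \ref{thm:Z}, for every fixed $k$,
\[
\frac1B(q,Q_1,\dots,Q_k)\Rightarrow(Z,Z\xi_1,\dots,Z\xi_k),\qquad
\frac RB\Rightarrow Z\xi_1,\qquad\frac{\E[R]}B\to\E[Z].
\]
\end{theorem}

\begin{proof}
Fix $\theta>0$, and let $\ell=B/\theta$ and $G=\ell(1-\varphi_\ell)$. Take expectations in \eqref{eq:phi} and multiply by $\ell$. Since $\eps\ell\to0$, we get $\E[\varphi_\ell]=\E[\chi G]+o(1)$. As $G\le q$, parts (b) and (c) of Proposition \ref{prop:sharp} give
\[
\E[\varphi_\ell-G/q;\,\GG]\to0 .
\]
Next multiply \eqref{eq:sharp} by $\ell^{-1}(1-1/\ell)^k$ and sum over $k\ge0$. This gives $(q-\eta B)\varphi_\ell\le G+\eta^2B$. So $\varphi_\ell-G/q\le o(1)$ uniformly on $\Omega\cap\GG$. This difference is bounded and its mean tends to zero, so it tends to zero in probability. Since $G/q=(1-\varphi_\ell)/(\theta Z_N)$, it follows that
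\[
\frac1N\sum_ie^{-\theta Q_i/B}-\frac1{1+\theta Z_N}\to0\qquad\text{in probability}.
\]
By exchangeability, for $\theta_0,\dots,\theta_k>0$,
\[
\E\Big[e^{-\theta_0Z_N}\prod_{i=1}^ke^{-\theta_iQ_i/B}\Big]\to
\E\Big[e^{-\theta_0Z}\prod_{i=1}^k\frac1{1+\theta_iZ}\Big].
\]
This is the first assertion.

By level crossing, a job joins a queue of length $j$ with probability $\P(Q_1=j+1)/\lambda$. Thus $R$ is distributed as a sum of $Q_1$ independent unit exponentials, conditioned on $Q_1\ge1$. The law of large numbers gives the second assertion. The third follows from Little's law $\E[R]=\E[q]/\lambda$ and Theorem \ref{thm:Z}.
\end{proof}

\section{Accuracy of the Cavity Method and Memory Size}\label{sec:acc}

We keep the scaling $\lambda=1-\beta N^{-\alpha}$.

\begin{corollary}\label{cor:cavity}
Let $A$ be fixed and finite. The ratio of $\E[R]$ to the cavity prediction \eqref{eq:cavity} tends to $1$ if $\alpha<1+1/A$, to a constant in $(1,\infty)$ if $\alpha=1+1/A$, and to infinity otherwise. The variables $Q_1/B$ and $Q_2/B$ are asymptotically independent if and only if $\alpha<1+1/A$.
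\end{corollary}

\begin{proof}
Only the ratio at $\alpha=1+1/A$ requires a computation. The derivative of the density of $Z$ integrates to zero, so $\E[Z^{-(A+1)}]+\E[Z^{-1}]=\beta$. Jensen's inequality gives $\E[Z]>\beta^{-1/(A+1)}$. For the last claim, note that $Z\xi_1$ and $Z\xi_2$ are independent if $Z$ is constant, and have covariance $\mathrm{Var}(Z)>0$ otherwise.
\end{proof}

The probability that any server is idle is at most $N\eps$. For $1<\alpha<1+1/A$ the cavity prediction is thus exact although this probability tends to zero.

\begin{corollary}\label{cor:memory}
Let $\alpha>1$. With unlimited memory, $\E[R]\sim2/(N(1-\lambda))$. With a fixed memory size $A$, the ratio of $\E[R]$ to this value tends to $1$ if $A>1/(\alpha-1)$, to a constant in $(1,\infty)$ if $A=1/(\alpha-1)$, and to infinity otherwise.
\end{corollary}

\begin{proof}
The Gamma law in Theorem \ref{thm:Z} has mean $2/\beta$. The critical density is proportional to the Gamma density times the strictly increasing function $\exp(-z^{-A}/A)$, so its mean is larger. If $A<1/(\alpha-1)$, then $B/N^{\alpha-1}\to\infty$.
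\end{proof}

For example, a single stored id matches unlimited memory exactly when $\alpha>2$. For $A=1$ and $\alpha=2$, the variable $Z$ is generalized inverse Gaussian and
\[
\frac{\E[R]}N\to\frac{K_3(2\sqrt\beta)}{\sqrt\beta\,K_2(2\sqrt\beta)},
\]
where $K_2$ and $K_3$ are modified Bessel functions of the second kind.

One formula covers all three regimes, and it does not require a choice of $\alpha$ and $\beta$.

\begin{corollary}
Let $A$ be fixed and finite, and put $w(x)=\exp\big(-N(1-\lambda)x-Nx^{-A}/A\big)$. For all $\alpha,\beta>0$,
\[
\E[R]\sim\frac{\int_0^\infty x^2w(x)\,dx}{\int_0^\infty x\,w(x)\,dx}.
\]
\end{corollary}

\begin{proof}
We have $w(Bz)=\exp(-(\beta z+c_1z^{-A}/A)/c_2)$. The quotient divided by $B$ therefore tends to $\E[Z]$. This follows from Laplace's method if $c_2\to0$, and from dominated convergence if $c_2=1$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

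We determined the stationary limit of JIQ with a fixed memory size $A$ and exponential job sizes at every load of the form $1-\beta N^{-\alpha}$. Below $\alpha=1+1/A$, capacity is lost mainly through dropped messages and the cavity method is asymptotically exact. Above this exponent, it is lost mainly while stored servers wait for the next job, and extra memory gives no first-order gain.

Our proofs do not cover memory sizes that grow with $N$, apart from unlimited memory, or general job sizes. They also use that jobs are routed at random when the memory is empty. If such jobs join the shortest of $d\ge2$ sampled queues instead, the cavity prediction in \cite{HVH} is logarithmic in $1/(1-\lambda)$. The comparison with a single fast server then rules it out for $\alpha>1$. It would be interesting to know whether its factor $1/(A+1)$ persists for all $\alpha\le1$.

\end{document}
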